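\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\stat}{\operatorname{stat}}
\newcommand{\dist}{\operatorname{dist}}

\title{Bounded-Depth, Finite-Precision Graph Persistence Networks\\ Are Local on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent homology is added to graph neural networks to supply global information, and it separates some graphs that the Weisfeiler-Lehman test cannot. We ask whether it also solves node-level problems that message passing cannot. We study networks of bounded depth and finite precision that alternate message passing with persistence layers. Such a layer builds a locally computed edge filtration on the graph, its line graph, or any similar graph of bounded range. It may then give an arbitrary label to every large connected component at every level. We prove that on random $d$-regular graphs, $d\ge3$, the neighborhood statistics of the output of any such network are approximated arbitrarily well by plain message passing with random features. This remains true with planted communities, even if the labels are chosen by an oracle that knows them, provided that every pair of node types carries a positive fraction of the edges. Consequently, the independent sets found by these networks have asymptotically at most half the optimal size for large $d$, and their best node classification accuracy equals that of message passing. The proof cuts infinite components into trees with at most two ends and uses an entropy inequality to show that trees with different ends carry conditionally independent labels.
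\end{abstract}

\section{Introduction}

A message passing graph neural network (GNN) of bounded depth sees a bounded neighborhood of each node, and the Weisfeiler-Lehman (WL) test bounds its power \citep{gin}. Persistent homology is a popular remedy, because it follows connected components and cycles of any size at almost linear cost. It has been used as a readout \citep{gfl}, as a layer that returns information to the nodes \citep{togl}, and in combination with message passing along the filtration \citep{mgp}. \citet{lgvr} compute an edge filtration by message passing on a line graph and take the persistence diagram of the $1$-skeleton of its Vietoris-Rips filtration. They prove that the resulting Topological Edge Diagram (TED) is strictly more powerful than the WL test. Related separations appear in \citet{rephine} and \citet{ballester}.

These results concern pairs of graphs, such as a hexagon and two triangles. They leave open whether the global information can be \emph{used}. For instance, can a network learn a filtration whose large components reveal a community, or coordinate a large independent set? Random regular graphs are a natural place to ask, since the limits of message passing are well understood there. Local algorithms cannot find near-optimal independent sets for large degree \citep{gs,rv}, and hence neither can GNNs of bounded depth \citep{gamarnik}. Local algorithms also fail to detect symmetric communities in sparse block models without side information \citep{kms}. These arguments do not apply to persistence layers, in which a change to one edge can alter the output at a linear number of nodes.

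Percolation theory gives partial guidance. Independent percolation on a regular expander of large girth has at most one giant component, which appears at the threshold of the tree \citep{abs}. On the infinite tree, the non-amenable clusters of any factor of i.i.d.\ percolation fall into countably many indistinguishability classes \citep{ci}; \citet{cmp} give quantitative versions using entropy inequalities. A network, however, may also use long and thin components, which have no such rigidity. It can label them adversarially, and the next filtration depends on those labels.

We prove that none of this helps. We define \emph{persistence networks}, which have a bounded number of layers and finitely many feature values. A persistence layer may label the large components of each sublevel graph in any way, with no limit on computation. On random regular graphs, including those with planted node types in which every pair of types has positive edge density, all their neighborhood statistics can be approximated by message passing with random features (Theorem~\ref{thm:main}).

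The proof rests on an Euler characteristic computation. Labelings of a random regular graph obey a first moment entropy inequality \citep{bc,bs,bbs}. We cut the infinite components of the local limit into trees with at most two ends. Such trees have Euler characteristic zero per node, so their labels create no surplus in the inequality. A dependence between trees with different ends is supported on a finite tree, which has Euler characteristic one. Revealing a sparse random set of labels isolates the dependence of lowest order, and this would violate the inequality. So the labels are conditionally independent, and a local algorithm can sample them on finite pieces. Since there is no surplus, the inequality survives for the next layer.

Our contributions are the following.
\begin{enumerate}
\item We prove a conditional independence theorem for arbitrary labelings of locally defined components in limits of random regular graphs (Theorem~\ref{thm:indep}). It covers thin and overlapping components, and it can be iterated.
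\item We deduce that persistence networks of bounded depth and finite precision achieve the same limiting neighborhood statistics as message passing on these graphs (Theorem~\ref{thm:main}).
\item We extend the factor two barrier for independent sets to these networks (Corollary~\ref{cor:is}) and determine their optimal node classification accuracy (Corollary~\ref{cor:class}). We also show that the positivity assumption on the edge densities is needed (Proposition~\ref{prop:sharp}).
\end{enumerate}

Section~\ref{sec:prelim} recalls local limits, the random graph model and the entropy estimate that we use. Section~\ref{sec:notation} fixes conventions. Section~\ref{sec:theory} proves the independence theorem. Section~\ref{sec:model} defines persistence networks and determines their expressivity. Section~\ref{sec:app} gives applications, and Section~\ref{sec:conclusion} lists what remains open.

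\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge3$ is fixed, and $n\to\infty$ through values with $dn$ even.

\subsection{Local Rules and Message Passing}

A \emph{site of order $k$} in a graph is a nonempty tuple of at most $k$ nodes with pairwise distances at most $k$. A \emph{coloring} assigns an element of a finite set to each site of some fixed order. Node colorings have order $1$. A relation between sites at bounded distance can be recorded as a coloring of larger order.

A \emph{local rule} of radius $R$ turns one coloring into another. The new color of a site depends only on the isomorphism type of its colored $R$-neighborhood, with the site marked. A message passing GNN with finitely many feature values is a local rule. Conversely, among nodes whose $R$-ball is a tree, the type of the ball is determined by the $R$-round WL color. So on these nodes every local rule between node colorings is computed by message passing \citep{gin}.

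\subsection{Processes on the Regular Tree}

Let $T$ be the $d$-regular tree, with a root $o$ and a fixed neighbor $o'$ of $o$. A \emph{process} is a finite or countable family of random colorings of $T$ whose joint law is invariant under $\operatorname{Aut}(T)$. A \emph{factor} of a process is a measurable equivariant function of it.

For a coloring $X_n$ of a finite graph $G_n$, let $\stat_r(X_n)$ be the law of the isomorphism type of the colored $r$-ball around a uniform node. For a finite-valued process $X$, define $\stat_r(X)$ using the ball around $o$. We write $X_n\Rightarrow X$ if these laws converge for every $r$. For countable families, we require this of every finite subfamily.

Suppose that the graphs $G_n$ are $d$-regular and \emph{tree-like}, meaning that they have $o(n)$ cycles of each fixed length. The following facts are standard \citep{al,hls}. Every sequence of colorings with fixed orders and color sets has a subsequence that converges to a process, and local rules commute with limits. Every finite-valued factor $\eta$ of $X$ is a limit in probability of local rules that read finitely many members of $X$. Hence, if $X_n\Rightarrow X$, there are colorings $\eta_n$ with $(X_n,\eta_n)\Rightarrow(X,\eta)$.

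We use the mass transport principle \citep{blps} in the following form. Consider an indexed family of finite sets $P$ of nodes, with each node in boundedly many of them, and a bounded function $g(x,P)$. If both are equivariant functions of a process, then
\begin{equation}\label{eq:mtp}
\EE\sum_{P\ni o}g(o,P)=\EE\sum_{P\ni o}\frac1{|P|}\sum_{x\in P}g(x,P).
\end{equation}

\subsection{Regular Block Models}

Let $\Omega$ be a finite set of node types. The \emph{profile} of a $d$-regular graph with typed nodes records, for each $(a,b)\in\Omega^2$, the fraction of oriented edges that go from type $a$ to type $b$.

\begin{definition}\label{def:model}
Let $p$ be a symmetric probability distribution on $\Omega^2$ with all entries positive. A \emph{regular block model} is a sequence of random pairs $(G_n,\sigma_n)$, where $G_n$ is a simple $d$-regular graph on $\{1,\dots,n\}$ and $\sigma_n$ assigns types to its nodes, such that
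\begin{enumerate}
\item the profile converges to $p$ in probability, and
\item given its profile, the pair is uniformly distributed.
\end{enumerate}
The \emph{input features} are $\omega_n=\mathrm{obs}\circ\sigma_n$, where $\mathrm{obs}$ is a fixed map on $\Omega$.
\end{definition}

A uniform random $d$-regular graph with finite-valued i.i.d.\ node features is an example. Another is the degree-regular block model of \citet{bmr} with positive edge densities. There a type can consist of a hidden community together with observed features, which may be correlated with the community.

Let $\mathcal G_n$ be the set of simple $d$-regular graphs on $\{1,\dots,n\}$, and let $H$ denote Shannon entropy. For a profile $q$ with marginal $\bar q$, put
\[
\Sigma(q)=\tfrac d2H(q)-(d-1)H(\bar q).
\]
We recall the usual configuration model computation \citep{wormald}. For a feasible $q$, there are $e^{nH(\bar q)+O(\log n)}$ type assignments with marginal $\bar q$. A uniform pairing of half-edges gives any one of them the profile $q$ with probability $e^{-\frac{dn}2(2H(\bar q)-H(q))+O(\log n)}$. Given a profile near $p$, the pairing is simple with probability bounded away from zero. Thus, uniformly for feasible $q$ near $p$,
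\begin{equation}\label{eq:count}
\#\{\text{pairs with profile }q\}\ \ge\ |\mathcal G_n|\,e^{n\Sigma(q)-O(\log n)}.
\end{equation}
The same model shows that, in probability, $G_n$ is tree-like and $\sigma_n\Rightarrow\sigma$. Here $\sigma$ is the Markov chain indexed by $T$ whose law on each edge is $p$. We put $\omega=\mathrm{obs}\circ\sigma$.

\begin{lemma}\label{lem:decay}
Let $\rho=\min p/\max p$ and $\dist(x,y)=2R+m$ with $m\ge1$. Almost surely, $|\operatorname{Cov}(f,g\mid\omega)|\le2(1-\rho)^m$ for all functions $f$ and $g$, bounded by $1$, of the types in the $R$-balls around $x$ and $y$ respectively.
\end{lemma}

\begin{proof}
Condition on $\omega$ in a finite subtree that contains both balls. The types in this subtree form a Markov field. Along the $m$ edges between the balls they form a Markov chain, with transitions of the form $p(a,b)w(b)/\sum_cp(a,c)w(c)$, where $w\ge0$ depends on the edge. Every row is at least $\rho\,w/\sum_cw(c)$, so each step contracts oscillations by $1-\rho$. This gives the bound. Now let the subtree grow and apply martingale convergence.
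\end{proof}

\subsection{Annealed Entropy}

Let $S_r(x)$ be the $r$-ball around $x$ in $T$, and put $S_r=S_r(o)$ and $E_r=S_r(o)\cap S_r(o')$. For $r\ge1$, a finite-valued node process $\eta$, and a process $Z$ jointly invariant with it, define
\[
\Sigma_r(\eta\mid Z)=H(\eta_{S_r}\mid Z)-\tfrac d2H(\eta_{E_r}\mid Z).
\]
The conditioning is on $Z$ over the whole tree, and we omit $Z$ when it is trivial. Since $|S_r|-\frac d2|E_r|=1$, the Markov property gives $\Sigma_r(\sigma)=\Sigma(p)$ for all $r$. We use the following first moment estimate.

\begin{theorem}[{\citealp{bc}; \citealp[Section 2.3]{bbs}}]\label{thm:annealed}
Let $\eta$ be a finite-valued node process, $r\ge1$ and $\gamma>0$. There is $\varepsilon>0$ such that, for large $n$, at most $|\mathcal G_n|e^{n(\Sigma_r(\eta)+\gamma)}$ pairs of a graph in $\mathcal G_n$ and a node coloring $\eta_n$ have $\stat_r(\eta_n)$ within total variation distance $\varepsilon$ of $\stat_r(\eta)$.
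\end{theorem}

\section{Notations and conventions}\label{sec:notation}

The distance $\|\cdot\|$ between statistics is total variation. A \emph{cluster} is a connected component of a graph on the sites of $T$. An \emph{end} of a subtree of $T$ is a class of its rays, two rays being equivalent if they eventually coincide.

The letter $U$ denotes a countable family of independent fair bits at each node, independent of $\sigma$ and of the process $\Xi$ introduced below. We write $U^{\le j}$ for the first $j$ bits. We split $U$ into countably many independent copies, and each random construction uses fresh ones. The first copy orders the nodes of $T$, and hence the sites. With this order, further copies supply independent uniform variables, equivariantly, to edges and to any equivariant family of finite sets that is ordered at each node: a set takes its variable from its first node.

\section{Theoretical Framework: Labels on Infinite Clusters}\label{sec:theory}

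In this section, we define two properties of a process, locality and saturation. We show that the input features have both, and that both survive an arbitrary labeling of infinite clusters.

\subsection{Definition of Local and Saturated Processes}

\begin{definition}
A process $Y$, jointly invariant with $\sigma$, is \emph{local} if, for each finite subfamily $Y'$ of $Y$, the law of $(\sigma,Y')$ is a weak limit of laws of the form $(\sigma,\Phi(\omega,U^{\le j}))$, where $\Phi$ is a local rule.
\end{definition}

\begin{lemma}\label{lem:local}
Weak limits of local processes are local. If $Y$ is local and $U$ is independent of $(\sigma,Y)$, then $(Y,Y')$ is local for every factor $Y'$ of $(Y,U)$. Moreover, a local process is conditionally independent of $\sigma$ given $\omega$.
\end{lemma}

\begin{proof}
The first statement is immediate. For the second, approximate the factor by a local rule and compose it with the rules that approximate $Y$, using separate random bits.

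For the third, let $f$ and $g$ be continuous functions of $\sigma$ and of $(\omega,Y)$. The identity $\EE[(f-\EE[f\mid\omega])g]=0$ holds when $Y=\Phi(\omega,U^{\le j})$. It passes to weak limits, because the law of $\sigma$ is fixed and $\EE[f\mid\omega]$ is an $L^1$-limit of continuous functions of $\omega$.
\end{proof}

From now on, $\Xi$ is a process that contains $\sigma$. It will be the limit of everything that a network computes.

\begin{definition}
A factor $Y$ of $\Xi$ is \emph{saturated} if $\Sigma_r(\eta\mid\sigma,Y,U)\ge0$ for every $r\ge1$ and every finite-valued node factor $\eta$ of $(\Xi,U)$.
\end{definition}

We need a chain rule. It is a one-sided form of the Abramov-Rohlin formula of \citet{bowen}, and we include the short proof.

\begin{lemma}\label{lem:chain}
Let $\xi$, $\eta$ and $Z$ be jointly invariant, where $\xi$ and $\eta$ are finite-valued node processes. Then, for every $r\ge1$,
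\[
\Sigma_r(\eta\mid Z,\xi)\ \ge\ \limsup_{R\to\infty}\big(\Sigma_R((\xi,\eta)\mid Z)-\Sigma_R(\xi\mid Z)\big).
\]
\end{lemma}

\begin{proof}
All entropies in this proof are conditional on $Z$. Fix $R$. We claim that
\[
H(\xi_{S_R},\eta_{S_r})-\tfrac d2H(\xi_{E_R},\eta_{E_r})
\]
is nonincreasing in $r$. Let $W=S_r(o')\setminus S_r$ and $W'=S_r\setminus S_r(o')$, and put $a=H(\eta_W\mid\xi_{S_R},\eta_{S_r})$. The set $S_{r+1}\setminus S_r$ consists of $d$ images of $W$ under automorphisms that fix $o$. So the first entropy grows by at most $da$ when $r$ increases by one. Since $E_r\cup W'=S_r$ and $S_r\cup W=E_{r+1}$, the second entropy grows by
\[
H(\eta_{W'}\mid\xi_{E_R},\eta_{E_r})+H(\eta_W\mid\xi_{E_R},\eta_{S_r}).
\]
Exchanging $o$ and $o'$ turns $W'$ into $W$ in the first term. Both terms are then at least $a$, which proves the claim.

For $R\ge r$, the claim gives
\[
\Sigma_R((\xi,\eta)\mid Z)-\Sigma_R(\xi\mid Z)\le H(\eta_{S_r}\mid\xi_{S_R})-\tfrac d2H(\eta_{E_r}\mid\xi_{E_R}).
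\]
The right side tends to $\Sigma_r(\eta\mid Z,\xi)$ by martingale convergence.
\end{proof}

\begin{lemma}\label{lem:base}
For each regular block model there are sets $\Gamma_n$ of pairs, with $\PP((G_n,\sigma_n)\in\Gamma_n)\to1$, such that the following holds. Take any pairs $(G_n,\sigma_n)\in\Gamma_n$ along any subsequence. Then $G_n$ is tree-like and $\sigma_n\Rightarrow\sigma$. Moreover, if $\Xi_n$ are any families of colorings that contain $\sigma_n$, and $\Xi_n\Rightarrow\Xi$, then $\omega$ is saturated.
\end{lemma}

\begin{proof}
Let $U_n$ be independent random bits on the nodes of $G_n$. For each $j$, the types $(\sigma_n,U_n^{\le j})$ again form a regular block model. Call the law of a finite-valued node process $(\sigma,U^{\le j},\eta)$ \emph{$R$-deficient} if
\[
\Sigma_R((\sigma,U^{\le j},\eta))<\Sigma_R((\sigma,U^{\le j})).
\]
Fix such a law. Condition on a profile close to its limit, and divide the bound of Theorem~\ref{thm:annealed} by the bound \eqref{eq:count}. The quotient is exponentially small. So the $R$-ball statistic of this law has an open neighborhood $\mathcal O$ such that the event
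\[
\{\text{some coloring $\eta_n$ satisfies }\stat_R(\sigma_n,U_n^{\le j},\eta_n)\in\mathcal O\}
\]
has probability tending to zero. For each $j$, each $R$ and each size of the color set, countably many such neighborhoods cover the statistics of all $R$-deficient laws. List all the corresponding events as $\mathcal E_{n,1},\mathcal E_{n,2},\dots$, and put
\[
D_n=\sum_{i\ge1}2^{-i}\Big(\PP(\mathcal E_{n,i}\mid G_n,\sigma_n)+\|\stat_i(\sigma_n)-\stat_i(\sigma)\|\Big).
\]
Then $\EE D_n\to0$, so the sets $\Gamma_n=\{D_n\le\sqrt{\EE D_n}\}$ have probability tending to one. The first assertion holds on these sets.

Now fix pairs in $\Gamma_n$ and colorings $\Xi_n\Rightarrow\Xi$. For random $U_n$, we have $(\Xi_n,U_n)\Rightarrow(\Xi,U)$ in probability by Chebyshev's inequality, and each $\mathcal E_{n,i}$ has vanishing probability. So we can fix values of $U_n$ for which this convergence holds and each $\mathcal E_{n,i}$ eventually fails.

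Let $\eta$ be a finite-valued node factor of $(\Xi,U)$. There are colorings $\eta_n$ with $(\Xi_n,U_n,\eta_n)\Rightarrow(\Xi,U,\eta)$. Hence $(\sigma,U^{\le j},\eta)$ is not $R$-deficient for any $j$ and $R$. Lemma~\ref{lem:chain} gives $\Sigma_r(\eta\mid\sigma,U^{\le j})\ge0$, and we let $j\to\infty$.
\end{proof}

\subsection{Construction of Bundles}

For the rest of this section, let $Y$ be a factor of $\Xi$ that contains $\omega$. Let $F$ be a factor of $Y$ that is a graph on the sites of order $k$, in which adjacent sites have first entries at distance at most $k$.

The \emph{shadow} of an infinite cluster of $F$ is the set of nodes within distance $k$ of the first entry of one of its sites. It is an infinite subtree of $T$. We index shadows by their clusters, since they may overlap or coincide. Each node lies in at most $K$ shadows, where $K$ depends only on $d$ and $k$. The order on the nearby sites orders the shadows through a node.

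The next lemma combines the trifurcation argument of \citet{bk} with the classical link between hyperfinite trees and ends \citep{adams}.

\begin{lemma}\label{lem:bundle}
As a factor of $(Y,U)$, one can partition each shadow into infinite subtrees, called \emph{strands}, and group all the strands into \emph{bundles}, so that almost surely:
\begin{enumerate}
\item each bundle has at most $K$ strands, and their union is a subtree with one or two ends;
\item distinct bundles have no end in common.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the partition of each shadow into single nodes. At each stage, every part tosses a fair coin and chooses a uniform edge of its shadow that leaves the part. If its coin shows tails and the part across that edge shows heads, it joins that part. The parts remain finite subtrees. A given part grows with conditional probability at least $1/4$ at each stage. So the increasing unions of parts are infinite subtrees, and these are the strands.

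Call $x$ a \emph{branch point} of a strand if deleting $x$ leaves at least three infinite components of that strand. A finite subtree of a strand that contains $b$ branch points has at least $b$ edges of the strand leaving it. Apply \eqref{eq:mtp} to the parts at stage $j$. The expected number of strands with a branch point at $o$ is then at most the expected number of strand edges at $o$ that are not inside a part at stage $j$. The latter tends to zero as $j\to\infty$. Hence there are no branch points, and every strand has one or two ends.

At most $K$ strands have a given end, since any finitely many of them share a node. We claim that two strands with a common end have the same set of ends. Otherwise, one of them, say $C$, has two ends, and the other meets the bi-infinite path of $C$ in a ray. Call the starting node of any such ray \emph{special} for $C$. A strand has at most $2K$ special nodes. By \eqref{eq:mtp}, the expected number of strands for which $o$ is special is at most $\EE\sum_{P\ni o}2K/|P|$, where $P$ ranges over the parts at stage $j$. This tends to zero, which proves the claim.

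Finally, group the strands by their sets of ends. Strands in one group share a ray, so their union is a subtree with the same ends.
\end{proof}

We identify a bundle with the union of its strands when no confusion can arise. Each node lies in at most $K$ bundles. Seen from a node $x$, finitely many strands can be ordered by their nearest points to $x$, with ties broken by the order of the shadows there. This orders the bundles through $x$ and the strands of each of them.

For $\delta>0$, delete each edge of $T$ independently with probability $\delta$. The remaining components of a subtree are its \emph{$\delta$-pieces}. For a subtree with at most two ends, chosen independently of the deletions, all $\delta$-pieces are finite almost surely. If the subtree is infinite, the piece of a given node has more than $m$ nodes with probability at least $(1-\delta)^m$.

\subsection{Conditional Independence of Labels}

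A \emph{cluster labeling} is a finite-valued factor $\zeta$ of $\Xi$ that is constant on each infinite cluster of $F$ and blank on all other sites. It need not be a factor of $(\sigma,Y)$. Each strand inherits the label of its cluster, and $\zeta_B$ denotes the vector of labels of the strands of a bundle $B$. The following theorem is the core of the paper.

\begin{theorem}\label{thm:indep}
Suppose that $Y$ is saturated, and let $\zeta$ be a cluster labeling. Given $(\sigma,Y,U)$, the vectors $\zeta_B$ of distinct bundles are independent. Moreover, $(Y,\zeta)$ is saturated.
\end{theorem}

\begin{proof}
Write $Z=(\sigma,Y,U)$. Since $U$ is independent of $\Xi$, the conditional law of $\zeta$ given $Z$ depends only on $(\sigma,Y)$. For a finite set $A$ of bundles, let $h(A)$ be the entropy of $(\zeta_B)_{B\in A}$ under this law. Define $\iota$ by M\"obius inversion, so that
\[
h(A)=\sum_{A'\subseteq A}\iota(A'),\qquad \iota(\emptyset)=0 .
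\]
If each element of $A$ is kept independently with probability $\alpha$, the expected value of $h$ on the kept set is
\begin{equation}\label{eq:thin}
\sum_{A'\subseteq A}\alpha^{|A'|}\iota(A').
\end{equation}

\smallskip\noindent\textbf{Step 1: a nonnegative polynomial.}
Fix $r\ge1$ and $\alpha\in[0,1]$. Mark each $\delta$-piece of each bundle independently with probability $\alpha$. At a node $x$, list the bundles $B$ through $x$. Write $\zeta_B$ if the piece of $B$ containing $x$ is marked, and a blank otherwise. This defines a finite-valued node factor $\eta^{\delta,\alpha}$ of $(\Xi,U)$. By saturation, $\Sigma_r(\eta^{\delta,\alpha}\mid Z)\ge0$.

With probability $1-O(\delta)$, no edge of $S_r$ is deleted. In that case each bundle that meets $S_r$ does so in a single piece, because an intersection of subtrees is connected. The bundles that meet $S_r$ are then revealed independently with probability $\alpha$, and the same holds for $E_r$. So \eqref{eq:thin} computes both entropies in $\Sigma_r$ up to $O(\delta)$.

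Let $B^r$ be the subtree of nodes within distance $r$ of $B$. The bundle $B$ meets $S_r$ exactly when $o\in B^r$. As $B$ is a subtree, the distances from $o$ and $o'$ to $B$ are both zero or differ by one. So $B$ meets $E_r$ exactly when $oo'$ is an edge of $B^r$. Put $I_A=\bigcap_{B\in A}B^r$, which is a subtree or is empty. Averaging over the $d$ choices of $o'$ and letting $\delta\to0$, we obtain
\begin{equation}\label{eq:poly}
\sum_{j\ge1}c_j\alpha^j\ge0,\qquad\text{where}\quad
c_j=\EE\sum_{\substack{|A|=j\\ o\in I_A}}\iota(A)\Big(1-\tfrac12\deg_{I_A}(o)\Big).
\end{equation}
At most $K|S_r|$ bundles meet $S_r$, so these sums have boundedly many bounded terms.

\smallskip\noindent\textbf{Step 2: the coefficients.}
Every nonempty finite tree $I$ satisfies $\sum_{x\in I}(1-\frac12\deg_I(x))=1$. If $|A|\ge2$, then $I_A$ is finite, since a ray in $I_A$ would give a common end of distinct bundles. Hence \eqref{eq:mtp} yields
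\begin{equation}\label{eq:cj}
c_j=\EE\sum_{\substack{|A|=j\\ o\in I_A}}\frac{\iota(A)}{|I_A|}\qquad(j\ge2).
\end{equation}
For $j=1$, let $Q_B$ be the $\delta$-piece of $B^r$ that contains $o$. It is finite, because $B^r$ has the same ends as $B$. Replacing the degree in $B^r$ by the degree in $Q_B$ changes $c_1$ by $O(\delta)$. So \eqref{eq:mtp} gives
\[
c_1=\EE\sum_{B:\,o\in B^r}\frac{h(\{B\})}{|Q_B|}+O(\delta).
\]
Letting $\delta\to0$ shows that $c_1=0$.

\smallskip\noindent\textbf{Step 3: independence.}
We show by induction on $j$ that, almost surely, the vectors of any $j$ bundles are conditionally independent. This is trivial for $j=1$. Assume it for $j-1$. Then $\iota(A)=0$ for $2\le|A|<j$, and for $|A|=j$ we have
\[
\iota(A)=h(A)-\sum_{B\in A}h(\{B\})\le0 .
\]
Thus $c_1=\dots=c_{j-1}=0$. Dividing \eqref{eq:poly} by $\alpha^j$ and letting $\alpha\to0$ gives $c_j\ge0$. By \eqref{eq:cj}, almost surely $\iota(A)=0$ for every set $A$ of $j$ bundles that all meet $S_r$. Since $r$ is arbitrary, this holds for every set of $j$ bundles. Equality in the subadditivity of entropy means independence, so the induction is complete.

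\smallskip\noindent\textbf{Step 4: saturation.}
Let $\xi=\eta^{\delta,1}$, which lists the vectors of all bundles through each node and does not depend on $\delta$. Step 1 gives $\Sigma_r(\xi\mid Z)=\sum_jc_j$, and we have shown that every $c_j$ is zero, for every $r$. Let $\eta$ be any finite-valued node factor of $(\Xi,U)$. Since $Y$ is saturated, $\Sigma_R((\xi,\eta)\mid Z)\ge0$ for all $R$. Lemma~\ref{lem:chain} now gives $\Sigma_r(\eta\mid Z,\xi)\ge0$. The pairs $(Z,\xi)$ and $(Z,\zeta)$ determine each other, so $(Y,\zeta)$ is saturated.
\end{proof}

The conditional law of $\zeta_B$ could still depend on the hidden types. We now rule this out and sample the labels locally.

\begin{theorem}\label{thm:step}
If $Y$ is saturated and local, and $\zeta$ is a cluster labeling, then $(Y,\zeta)$ is saturated and local.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:indep}, only locality remains. Let $\nu_B$ be the conditional law of $\zeta_B$ given $(\sigma,Y,U)$. It is a probability vector of bounded dimension. We claim that it depends only on $(Y,U)$. For $x\in B$, put
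\[
v(x,B)=\nu_B-\EE[\nu_B\mid Y,U],\qquad v_R(x,B)=\EE[v(x,B)\mid Y,U,\sigma_{S_R(x)}].
\]
We use the norm $\|w\|_2^2=\EE\sum_{B\ni o}|w(o,B)|^2$. By martingale convergence, $\|v-v_R\|_2\to0$.

Let $\bar v_R(x,B)$ be the average of $v_R(\cdot,B)$ over the $\delta$-piece of $B$ containing $x$. Since $v(\cdot,B)$ is constant, Jensen's inequality and \eqref{eq:mtp} give $\|v-\bar v_R\|_2\le\|v-v_R\|_2$.

By Lemma~\ref{lem:local}, the law of $\sigma$ given $(Y,U)$ equals its law given $\omega$. Also, $v_R$ has conditional mean zero. Let $P$ be the piece of $B$ containing $o$, and let $m\ge1$. We expand the square and apply Lemma~\ref{lem:decay} to the pairs of nodes at distance more than $2R+m$. This gives
\[
\EE\big[\,|\bar v_R(o,B)|^2\bigm|Y,U\big]\le C\Big(\frac{|S_{2R+m}|}{|P|}+(1-\rho)^m\Big),
\]
where $C$ depends only on $K$ and the number of labels. Letting $\delta\to0$ and then $m\to\infty$ shows that $\|\bar v_R\|_2\to0$ as $\delta\to0$. Therefore $\|v\|_2\le\|v-v_R\|_2$ for every $R$. So $v=0$, which proves the claim.

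Now let each $\delta$-piece of each bundle $B$ draw an independent sample from $\nu_B$. Consider a site in an infinite cluster, with first entry $x$. Exactly one strand of the shadow of that cluster contains $x$, and this strand belongs to a bundle $B$. Give the site the entry for that strand in the sample drawn by the piece of $B$ containing $x$. Leave the other sites blank.

By the claim, the resulting coloring $\zeta^\delta$ is a factor of $(Y,U)$. So $(Y,\zeta^\delta)$ is local by Lemma~\ref{lem:local}. Condition on $\sigma$, $Y$ and the bundles, and suppose that no edge of $S_r$ is deleted. By Theorem~\ref{thm:indep}, $\zeta^\delta$ and $\zeta$ then have the same law on the sites with first entry in $S_r$. Hence $(\sigma,Y,\zeta^\delta)$ converges weakly to $(\sigma,Y,\zeta)$ as $\delta\to0$, and $(Y,\zeta)$ is local.
\end{proof}

\section{Model Framework}\label{sec:model}

In this section, we define persistence networks and apply Theorem~\ref{thm:step} to them. Since our result is an upper bound, we allow the layers much more power than an implementation would have.

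\subsection{Persistence Networks}

Let $G^{[k]}$ be the graph on the sites of order $k$ of $G$ in which two distinct sites are adjacent when their first entries are at distance at most $k$. In particular, $G^{[1]}=G$.

\begin{definition}\label{def:net}
A \emph{persistence network} consists of a threshold sequence $s_n\to\infty$ and a finite sequence of layers that does not depend on $n$. Its state is a coloring, initially $\omega_n$. There are two kinds of layers.
\begin{enumerate}
\item A \emph{local layer} applies a local rule to the state.
\item A \emph{persistence layer} has an order $k$, a finite label set, and a local rule that computes from the state an edge filtration of $G_n^{[k]}$ with finitely many values in $(0,\infty]$. For each finite value $t$, let $F_t$ be the graph on all sites of order $k$ formed by the edges of value at most $t$. For each $t$, the layer appends to the state:
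\begin{enumerate}
\item at each site, a label that is constant on each component of $F_t$;
\item at each edge of $G_n^{[k]}$, a bit that says whether its endpoints lie in the same component of $F_t$.
\end{enumerate}
There is one restriction on the labels. Two components of $F_t$ with fewer than $s_n$ sites must get the same label if an isomorphism of their colored $k$-neighborhoods in $G_n$ carries one onto the other. The colors here are those of the incoming state.
\end{enumerate}
The last layer is local and produces a node coloring, the \emph{output}. A \emph{run} is any choice of labels that obeys the restriction.
\end{definition}

The labels may depend on the whole graph, on outside randomness, and on the hidden types. Some restriction on small components is necessary, since otherwise a graph $F_t$ without edges would permit any output.

\begin{remark}
The graph $F_t$ is the $1$-skeleton of the Vietoris-Rips complex at scale $t$, and $k=1$ covers the filtration that defines TED. Filtrations of the line graph fit in $G^{[2]}$, after joining the two orientations of each edge at the first level. A fixed number of line graph iterations requires only a larger $k$.

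A label can be any finite-precision encoding of the size, Betti numbers, pooled features or persistence diagram of a component. It can name the oldest birth time in the component, which gives the elder rule up to ties. The bits in (b) tell whether an edge closes a cycle with edges of earlier levels. Finally, giving all components the same label sends a graph-level quantity to every node. This covers a virtual node, or a finite-precision encoding of the diagram of \citet{lgvr}.
\end{remark}

\subsection{Theoretical Expressivity of Persistence Networks}

A \emph{message passing rule} is a local rule that computes a node coloring from the input features and finitely many independent random bits per node. The statistics of such a rule $\Phi$ on $(G_n,\sigma_n)$ converge in probability to those of $(\sigma,\Phi(\omega,U))$.

\begin{theorem}\label{thm:main}
Fix $d\ge3$, a regular block model as in Definition~\ref{def:model}, a finite output set $\Lambda$, a radius $r$ and $\varepsilon>0$. There are finitely many message passing rules $\Phi_1,\dots,\Phi_M$ with the following property. For every persistence network with outputs in $\Lambda$, with probability tending to one, the output $O_n$ of every run satisfies
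\[
\min_{1\le i\le M}\big\|\stat_r(\sigma_n,O_n)-\stat_r(\sigma,\Phi_i(\omega,U))\big\|\le\varepsilon .
\]
More precisely, for pairs $(G_n,\sigma_n)$ in the sets $\Gamma_n$ of Lemma~\ref{lem:base}, every subsequential limit $(\sigma,O)$ of $(\sigma_n,O_n)$ has $O$ local.
\end{theorem}

Note that the list of rules does not depend on the network or on its number of layers.

\begin{proof}
We first prove the last statement. Fix pairs in $\Gamma_n$ and runs along a subsequence.

To handle the bits in (b), give each component of each graph $F_t$ an infinite binary \emph{fingerprint}. If fingerprints are independent and uniform, the expected number of edges of $G_n^{[k]}$ that join different components with the same first $j$ bits is at most $C2^{-j}n$, where $C$ depends only on $d$ and $k$. By Markov's inequality and $\sum_j1/(2j^2)<1$, we can fix fingerprints for which this number is at most $2Cj^22^{-j}n$ for every $j$.

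Let $\Xi_n$ consist of $\sigma_n$, all states of the run, and all fingerprint bits. Pass to a subsequence with $\Xi_n\Rightarrow\Xi$. There are countably many isomorphism types of a finite component with its colored $k$-neighborhood. For each layer and level, all components of a given type have one label once $n$ is large. We assign a default label if the type does not occur. After a further diagonal extraction, each of these labels is eventually constant.

We claim that after each layer there is a saturated and local factor $Y$ of $\Xi$, containing $\omega$, such that the limiting state is a factor of $Y$. Initially we take $Y=\omega$, by Lemma~\ref{lem:base}. A local layer requires no change to $Y$.

For a persistence layer, we treat the levels one at a time. The limit $F$ of the graphs $F_t$ is a factor of $Y$, and the limiting labels and fingerprints are constant on its clusters. A finite cluster is recognized within a finite ball. So its label is determined by its type, and the bit in (b) at an edge that touches it is determined by $F$. At an edge between sites in infinite clusters, that bit is almost surely $1$ exactly when the two fingerprints agree, by our choice of fingerprints.

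Let $\zeta_0$ be the labels and $\zeta_1,\zeta_2,\dots$ the fingerprint bits, each restricted to the infinite clusters. These are cluster labelings, and the data appended at level $t$ is a factor of $Y'=(Y,\zeta_0,\zeta_1,\dots)$. By repeated use of Theorem~\ref{thm:step}, each $(Y,\zeta_0,\dots,\zeta_j)$ is saturated and local. Hence $Y'$ is local by definition, and saturated by martingale convergence of the conditional entropies. This proves the claim. The limiting output is therefore local by Lemma~\ref{lem:local}.

For the first statement, the laws $\stat_r(\sigma,\Phi(\omega,U))$ of the $\Lambda$-valued rules lie in a finite-dimensional simplex. Choose $\Phi_1,\dots,\Phi_M$ whose laws form an $\varepsilon/2$-net of this set. Suppose that the inequality fails for some pair in $\Gamma_n$ and some run, for infinitely many $n$. A subsequential limit is then at distance at least $\varepsilon$ from the net. But this limit is local, so its distance is at most $\varepsilon/2$, a contradiction.
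\end{proof}

\section{Applications}\label{sec:app}

In this section, we apply Theorem~\ref{thm:main} to an optimization task and a classification task.

\subsection{Independent Sets}

Let $\alpha_{\rm loc}(d)$ be the supremum of the densities of independent sets of $T$ that are factors of i.i.d. \citet{rv} proved that $\alpha_{\rm loc}(d)\le(1+o_d(1))\frac{\log d}{d}$. With high probability, the largest independent set of a random $d$-regular graph has density $(2+o_d(1))\frac{\log d}{d}$ \citep{fl}.

\begin{corollary}\label{cor:is}
Run a persistence network on a uniform random $d$-regular graph with finite-valued i.i.d.\ node features, and let $\varepsilon>0$. With probability tending to one, no run outputs an independent set with more than $(\alpha_{\rm loc}(d)+\varepsilon)n$ nodes.
\end{corollary}

\begin{proof}
Otherwise, Theorem~\ref{thm:main} gives a local process that is an independent set of density at least $\alpha_{\rm loc}(d)+\varepsilon$. It is a weak limit of factor of i.i.d.\ sets, in which the probability that both $o$ and $o'$ are chosen tends to zero. Remove every chosen node that has a chosen neighbor. This gives factor of i.i.d.\ independent sets with the same limiting density, a contradiction.
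\end{proof}

\subsection{Node Classification}

Let $\lambda$ assign a class to each type. The \emph{accuracy} of an output $O_n$ is the fraction of nodes $x$ with $O_n(x)=\lambda(\sigma_n(x))$. Put
\[
a^*=\EE\max_c\PP\big(\lambda(\sigma(o))=c\bigm|\omega\big).
\]

\begin{corollary}\label{cor:class}
Fix a regular block model, a persistence network and $\varepsilon>0$. With probability tending to one, every run has accuracy at most $a^*+\varepsilon$. Some message passing rule has accuracy at least $a^*-\varepsilon$ with probability tending to one.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:local}, a limiting output is conditionally independent of $\sigma$ given $\omega$. So it is correct at $o$ with probability at most $a^*$. For the second statement, output the most likely class given the features in the $R$-ball. The limiting accuracy of this rule tends to $a^*$ as $R\to\infty$, by martingale convergence.
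\end{proof}

For example, take two hidden communities of equal size, with a fraction $\gamma$ of the edges between them, and let the features be independent random bits. Then $a^*=1/2$ for every $\gamma\in(0,1)$. So no persistence network beats guessing, however strong the communities are. The two excluded values of $\gamma$ are real exceptions.

\begin{proposition}\label{prop:sharp}
Let $G_n$ be tree-like $d$-regular graphs with a partition $\tau$ of the nodes into classes $0$ and $1$ of equal size, and let the input be one independent fair bit $b(x)$ per node. Every message passing rule has limiting accuracy $1/2$. If no edge joins the classes, some persistence network has runs with limiting accuracy $1$. If every edge joins the classes and $d\ge4$, some persistence network has runs with limiting accuracy greater than $1/2$.
\end{proposition}

\begin{proof}
A local event in the random bits has the same limiting frequency in both classes, which gives the first statement. Below, we let $s_n\to\infty$ slowly enough.

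If no edge joins the classes, keep all edges and label each component of at least $s_n$ nodes by its class. All but $o(n)$ nodes lie in such components.

If every edge joins the classes, keep the edges whose endpoints have different bits. Then $b\oplus\tau$ is constant on components. Use it as the label on components of at least $s_n$ nodes, use $0$ elsewhere, and output the label plus $b$ modulo $2$. The output is correct on all large components, and on asymptotically half of the other nodes. On $T$, the kept graph has expected degree $d/2\ge2$. If all its clusters were finite, \eqref{eq:mtp} would make this less than $2$. So $o$ lies in an infinite cluster with some probability $\theta>0$, and the accuracy tends to $(1+\theta)/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved that, at bounded depth and finite precision, graph persistence layers add no new neighborhood statistics to message passing on regular block models with positive edge densities. This is consistent with the separation of \citet{lgvr}. A persistence diagram can contain a graph-level fact that the WL test misses. On these random graphs, however, the components of a locally computed filtration cannot carry a non-local solution to a positive fraction of the nodes.

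The theorem compares statistics and does not reproduce the output node by node. It gives no rate, so it leaves open how fast the number of layers must grow before persistence helps. Our proof uses the randomness of the graph and its bounded degree, and we do not know whether the result holds for every tree-like expander that is far from bipartite, or for block models with Poisson degrees. Finally, the theorem concerns $1$-skeleta. Computing cocycles of a $2$-skeleton over $\mathbb Z_2$ involves general linear systems, which makes such layers a natural candidate for escaping the barrier.

\end{document}
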